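\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\lams}{\lambda_\star}
\newcommand{\xs}{x^\star}
\newcommand{\hg}{\hat g}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{L^2}}
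\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\Brack}[1]{\left[#1\right]}
\newcommand{\Dq}{\mathcal{D}_{\mathrm{query}}}
\newcommand{\Tq}{\mathcal{T}_{\mathrm{query}}}
\newcommand{\Solve}{\mathsf{LinearSolve}}
\newcommand{\Step}{\mathsf{ProxStep}}
\newcommand{\Accel}{\mathsf{Accelerate}}

\title{Matching Computational and Query Depth in\\
Parallel Stochastic Convex Optimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jambulapati, Sidford and Tian showed that a Lipschitz convex function on the unit ball of $\R^d$ can be minimized to expected error $\eps$ with $\tO(d^{1/3}\eps^{-2/3})$ rounds of stochastic subgradient queries and the same depth of computation. We give a short, self-contained proof of their theorem, including its bounds on total queries and work, with smaller powers of the logarithm.

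Our proof measures the accuracy of each subproblem by the norm of its gradient rather than by its function value. For a Gaussian convolution, a Newton step controls this norm by an elementary inequality, and averaged stochastic gradient descent controls it by a telescoping sum. Mean-square estimates then suffice throughout. We need no ball acceleration theorem, multilevel Monte Carlo, binary search, or high-probability subroutine.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $f:\R^d\to\R$ be convex and $1$-Lipschitz, with a minimizer $\xs$ in the unit ball. \emph{Lipschitz convex optimization} asks for a point $x$ with $\E f(x)\le f(\xs)+\eps$, given an oracle for subgradients of $f$. Subgradient descent finds one in $O(\eps^{-2})$ sequential steps, even from noisy subgradients \cite{NY83}. Nemirovski \cite{Nem94} asked how many steps can be saved by making many queries at once. The cost of such a parallel method has four parts.

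\begin{definition}[Parallel complexity]
The \emph{query depth} of an algorithm is the number of batches in which it calls the oracle, and its \emph{query complexity} is the total size of these batches. Its \emph{computational depth} and \emph{computational complexity} are the depth and work of everything else it does. We write $\Dq$ and $\Tq$ for the depth and work of one oracle call.
\end{definition}

Duchi, Bartlett and Wainwright \cite{DBW12} reached query depth $\tO(d^{1/4}\eps^{-1})$ by accelerating a randomized smoothing of $f$. Bubeck et al.\ \cite{BJLLS19} lowered this to $\tO(d^{1/3}\eps^{-2/3})$. Carmon et al.\ \cite{CJJLLST23} kept that query depth with only $\tO(d^{1/3}\eps^{-2/3}+\eps^{-2})$ queries, but their computational depth still contained a term $d^{1/4}\eps^{-1}$. Jambulapati, Sidford and Tian \cite{JST24} removed this term. Theirs is the best Euclidean bound listed in the recent work \cite{NSB26} on $\ell_p$ geometries, and we know of no other proof of it.

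The proof in \cite{JST24} has many layers. It imports a stochastic ball acceleration theorem \cite{CJJLLST23}, which builds on \cite{CJJJLST20} and on the bisection and multilevel Monte Carlo procedures of \cite{ACJJS21}. Each ball problem is solved by a constrained Newton method. Each constrained Newton step is reduced to unconstrained quadratics by a two-phase binary search. That search needs answers which are correct with high probability, and these come from geometric aggregation and a tournament. At the bottom is a parallel implementation of stochastic gradient descent (SGD) on a quadratic.

\paragraph{Our results.}
We reprove the theorem of \cite{JST24}, keeping only a version of the bottom layer. For Lipschitz convex optimization it reads as follows, where $\omega$ is the exponent of matrix multiplication.

\begin{theorem}\label{thm:lip}
A randomized algorithm solves Lipschitz convex optimization in depth $\tO(d^{1/3}\eps^{-2/3}(\Dq+1))$ and work
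\[
\tO\Par{\eps^{-2}\cdot\Tq+d^{\frac43}\eps^{-\frac23}+d^{\frac{5-\omega}3}\eps^{-\frac{4\omega-2}3}}.
\]
\end{theorem}

This is a special case of Theorem~\ref{thm:main}, which allows any stochastic oracle with bounded second moment. Table~\ref{tab:compare} shows that Theorem~\ref{thm:main} implies \cite[Theorem 2]{JST24} term by term, logarithms included.

The algorithm consists of three loops. The inner one is averaged SGD with a constant step size. The middle one halves a regularization parameter and takes one Newton step, until the iterate leaves a small ball. The outer one is a momentum method. We analyze all three from first principles, and the only substantial result we quote is fast matrix multiplication.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\toprule
 & \cite[Theorem 2]{JST24} & Theorem~\ref{thm:main}\\
\midrule
Query depth & $Q\Lambda^{13/3}\log\Lambda$ & $Q\Lambda^2$\\
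Computational depth & $Q\Lambda^{28/3}$ & $Q\Lambda^4$\\
Query complexity & $Q\Lambda^{10/3}+\kappa^2\Lambda^{19/3}$ & $\kappa^2\Lambda^5$\\
Computational complexity & $dQ\Lambda^{10/3}+W\Lambda^{19/3}$ & $dQ+W\Lambda^6$\\
\bottomrule
\end{tabular}
\caption{\textbf{Bounds for Problem~\ref{prob:sco}, up to constants.} Here $\kappa=LR/\eps$, $\Lambda=\log(d\kappa)$, $Q=d^{1/3}\kappa^{2/3}$ and $W=d^{(5-\omega)/3}\kappa^{(4\omega-2)/3}$.}
\label{tab:compare}
\end{table}

\begin{remark}[Origins of the ingredients]
We take three ideas from \cite{JST24}: applying Newton's method to the Gaussian convolution, solving the Newton system by SGD with an asymmetric rank-one Hessian estimate, and parallelizing SGD with a tree of low-rank products. Earlier Newton methods with stochastic inner solvers include \cite{ABH17,BPSSW21}. The telescoping identity for the averaged iterate underlies Polyak--Juditsky averaging \cite{PJ92}. Taking one Newton step per value of a decreasing regularizer is classical iterative regularization \cite{Bak92}. The outer loop is Monteiro--Svaiter acceleration \cite{MS13} with the momentum damping of \cite{CHJJS22} and, as in \cite{CJJS24}, a fixed interpolation weight. Our contribution is Lemma~\ref{lem:linear}, together with the mean-square analysis of residuals that lets these pieces fit together directly.
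\end{remark}

\paragraph{Paper organization.}
Section~\ref{sec:overview} states the general theorem, fixes parameters, and proves the inequality for Gaussian convolutions. Section~\ref{sec:linear} treats the inner loop. Section~\ref{sec:sco} treats the other two loops and proves the theorem.

\paragraph{General notation.}
The norm $\norm{\cdot}$ is Euclidean, and $\ball_y(r)$ is the closed ball of radius $r$ about $y$, with $\ball(r):=\ball_0(r)$. For a random scalar or vector $Z$ we put $\rms{Z}:=(\E\norm{Z}^2)^{1/2}$. The letter $\xi$ always denotes a standard Gaussian vector in $\R^d$. Logarithms are natural unless marked, and $\tO$ hides powers of $\log(d/\eps)$. We do not optimize constants.

\paragraph{Parallel computation model.}
We use the model of \cite{JST24}. A coordinatewise operation on vectors, or a draw of $\xi$, costs $O(d)$ work and $O(1)$ depth. Inner products and matrix-vector products have logarithmic depth. We fix a constant $\omega\in[2,\frac52]$ for which $k\times k$ matrices can be multiplied in work $O(k^\omega)$ and depth $O(\log 2k)$. One may take $\omega<2.372$ \cite{ADWXXZ24,Pan87}.

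\section{Technical overview}\label{sec:overview}

We work with the following stochastic form of the problem.

\begin{problem}[Stochastic convex optimization]\label{prob:sco}
Let $f:\R^d\to\R$ be convex and let $\eps,L,R>0$. On a query $x\in\R^d$, an oracle uses fresh randomness to return $g(x)$ with $\E g(x)\in\partial f(x)$ and $\E\norm{g(x)}^2\le L^2$. Find $x_{\mathrm{out}}$ with $\E f(x_{\mathrm{out}})\le\min_{x\in\ball(R)}f(x)+\eps$.
\end{problem}

Put $\kappa:=LR/\eps$. Decreasing $\eps$ if necessary, we assume $\kappa\ge2$.

\begin{theorem}\label{thm:main}
Problem~\ref{prob:sco} is solved by an algorithm that always uses at most
\begin{gather*}
O\Par{d^{\frac13}\kappa^{\frac23}\log^2(d\kappa)\cdot\Dq+d^{\frac13}\kappa^{\frac23}\log^4(d\kappa)}\text{ depth and}\\
O\Par{\kappa^2\log^5(d\kappa)\cdot\Tq+d^{\frac43}\kappa^{\frac23}+d^{\frac{5-\omega}3}\kappa^{\frac{4\omega-2}3}\log^6(d\kappa)}\text{ work.}
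\end{gather*}
\end{theorem}

Section~\ref{ssec:framework} reduces to a smooth unconstrained problem. Section~\ref{ssec:linearize} proves the structural inequality, and Section~\ref{ssec:residuals} explains how we use it.

\subsection{Framework: normalization and convolution}\label{ssec:framework}

\begin{observation}\label{obs:normal}
Let $\delta:=\frac1{18\kappa}$. It suffices to reach expected error $9\delta$ when $L=1$ and $f$ has a global minimizer $\xs\in\ball(1)$. The reduction adds $O(d)$ work and $O(\log 2d)$ depth to each query.
\end{observation}
\begin{proof}
The function $f$ is $L$-Lipschitz, because $\norm{\E g(x)}\le L$ for every $x$. Let $\Pi$ be the projection onto $\ball(1)$, and set
\[
\tilde f(x):=\frac{f(Rx)}{2LR}+\frac12\norm{x-\Pi x},\qquad
\tilde g(x):=\frac{g(Rx)}{2L}+\ind_{\norm x>1}\frac{x}{2\norm x}.
\]
Then $\tilde f$ is convex, $\E\tilde g(x)\in\partial\tilde f(x)$, and $\rms{\tilde g(x)}\le1$. The first term of $\tilde f$ is $\frac12$-Lipschitz, so $\tilde f(\Pi x)\le\tilde f(x)$. Hence $\tilde f$ has a global minimizer in $\ball(1)$. If $x$ has expected error at most $9\delta$ for $\tilde f$, then $R\,\Pi x$ has expected error at most $18LR\delta=\eps$ for $f$ over $\ball(R)$.
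\end{proof}

From now on $f$ and $g$ are normalized in this way.

\paragraph{Gaussian convolution.}
For $\rho>0$ and a function $B$ on $\R^d$, write $B_\rho(x):=\E B(x+\rho\xi)$. As in \cite{DBW12,BJLLS19}, we minimize $F:=f_\rho$. Its basic properties are standard.

\begin{fact}\label{fact:conv}
\begin{enumerate}
\item If $B:\R^d\to\R$ is bounded and measurable, then $B_\rho$ is smooth and $\nabla B_\rho(x)=\frac1\rho\E[B(x+\rho\xi)\,\xi]$.
\item $F$ is convex and $1$-Lipschitz, and $f\le F\le f+\rho\sqrt d$.
\item $\nabla F(x)=\E g(x+\rho\xi)$ and $\nabla^2F(x)h=\frac1\rho\E[\ip\xi h g(x+\rho\xi)]$. Also $0\preceq\nabla^2F(x)\preceq\frac1\rho\id$.
\end{enumerate}
\end{fact}
\begin{proof}
For the first item, differentiate the Gaussian density. For the second, use that $F$ is an average of translates of $f$, Jensen's inequality, and $\E\norm\xi\le\sqrt d$. For the third, $\nabla f$ exists and equals $\E g$ almost everywhere, and $\nabla F=(\nabla f)_\rho$ by dominated convergence. The first item, applied to each coordinate of $\nabla f$, gives the Hessian. Cauchy--Schwarz then gives $\norm{\nabla^2F(x)h}\le\norm h/\rho$.
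\end{proof}

\paragraph{Parameters.}
We fix the smoothing radius $\rho$, the target depth $K$, the least regularization $\lams$, and the ratio $\beta$ of smoothness to regularization:
\begin{equation}\label{eq:params}
\rho:=\frac\delta{\sqrt d},\qquad K:=\rho^{-2/3},\qquad\lams:=\delta K^2,\qquad\beta:=\frac1{\lams\rho}=\frac1{\delta\sqrt K}.
\end{equation}
Plain SGD will handle the case $\beta<1$, so until Section~\ref{ssec:final} we assume $\beta\ge1$. We also fix a number $\ell$ of Newton steps and a radius $r$:
\begin{equation}\label{eq:params2}
\ell:=\left\lceil4\log\frac d\delta\right\rceil+40,\qquad r:=\frac\rho{200\sqrt\ell}.
\end{equation}
The batch size $n$ is the least power of two that is at least $8\ell(100\beta\rho/r)^2$, so $n=\Theta(\beta^2\ell^2)$. These choices give $n\ge4\beta^2$ and
\begin{equation}\label{eq:small}
\frac{8\beta^2}n\le\frac1\ell\Par{\frac r{100\rho}}^2,\qquad
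\frac1{n\lams^2}\le\Par{\frac r{100}}^2,\qquad
\frac{\exp(-\ell/2)}{\lams}\le\frac r{100}.
\end{equation}
The last inequality says $20000\beta\sqrt\ell\le\exp(\ell/2)$. It holds because both $\sqrt\ell$ and $20000\beta\le\exp(10)/\delta$ are at most $\exp(\ell/4)$.

\subsection{Linearizing the gradient of the Gaussian convolution}\label{ssec:linearize}

Over distances somewhat below $\rho$, the error in linearizing $\nabla F$ is a small fraction of the change in $\nabla F$, up to a negligible term. The reason is that this error is itself the gradient of the convolution of a \emph{nonnegative} function.

\begin{lemma}\label{lem:linear}
For all $x,h\in\R^d$ and $s\ge0$,
\[
\norm{\nabla F(x+h)-\nabla F(x)-\nabla^2F(x)h}\le\frac{\norm h}\rho\Par{s\norm{\nabla F(x+h)-\nabla F(x)}+\exp(-s^2/2)}.
\]
\end{lemma}
\begin{proof}
Fix $h$ and let $B(w):=f(w+h)-f(w)-\ip{\nabla f(w)}h$. Since $f$ is convex and $1$-Lipschitz, $0\le B\le2\norm h$ almost everywhere. Convolving, and then using convexity of $F$,
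\[
B_\rho(x)=F(x+h)-F(x)-\ip{\nabla F(x)}h\le\norm h\norm{\nabla F(x+h)-\nabla F(x)}.
\]
The equality shows that the vector we must bound is $\nabla B_\rho(x)$. For a unit vector $u$, let $Z:=\ip\xi u$. Splitting according to whether $Z\le s$,
\[
\rho\ip{\nabla B_\rho(x)}u=\E\Brack{B(x+\rho\xi)Z}\le sB_\rho(x)+2\norm h\,\E\Brack{Z\ind_{Z>s}}.
\]
Finally, $\E[Z\ind_{Z>s}]=\exp(-s^2/2)/\sqrt{2\pi}\le\frac12\exp(-s^2/2)$.
\end{proof}

Lemma~\ref{lem:linear} takes the place of Hessian stability \cite[Lemma 1]{JST24}. Apart from the additive term, it is the tangential cone condition used in inverse problems \cite{HNS95}. Doikov \cite[Lemma 2.7]{Doi23} gives a related bound for quasi-self-concordant functions. The split at $s$ is the usual proof of the level-1 inequality \cite[Chapter 5]{OD14}.

\subsection{Residuals in place of function values}\label{ssec:residuals}

The minimizer of $F(p)+\frac\mu2\norm{p-y}^2$ is the zero of the \emph{residual} $p-y+\nabla F(p)/\mu$. Monteiro--Svaiter acceleration needs only a point $p$ whose residual is small, and then it moves along $\nabla F(p)$. A fresh minibatch estimates $\nabla F(p)$ without bias, however $p$ was found. This is why we need no multilevel Monte Carlo. The precise requirement is one inequality in expectation.

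\begin{definition}[Step oracle]\label{def:oracle}
Given $y\in\R^d$ and $\lam\ge\lams$, a \emph{step oracle} returns random $p\in\ball_y(r)$, $\mu\ge\lam$ and $\hg\in\R^d$ such that $\E[\hg\mid p,\mu]=\nabla F(p)$ and
\begin{equation}\label{eq:oracle}
\E\Brack{\norm{p-y+\frac\hg\mu}^2-\norm{p-y}^2}\le\frac{r^2}{18}\Par{\Pr[\mu=\lam]-\Pr[\mu>\lam]}.
\end{equation}
\end{definition}

Thus the oracle may regularize more than it was asked to, provided that on average it compensates by moving far from $y$. Section~\ref{ssec:accel} shows that $O(K\ell)$ calls minimize $f$.

To build the oracle we start at $p=y$ with $\mu$ so large that the residual is negligible. We then halve $\mu$ repeatedly. While $p\in\ball_y(r)$, halving raises the residual to $O(r)$, and by Lemma~\ref{lem:linear} one Newton step brings it back to a small fraction of $r$. We stop on reaching $\lam$ or on leaving the ball. Each Newton step is an unconstrained linear system, which need only be solved to a small residual in mean square.

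\section{Parallel solution of linearized subproblems}\label{sec:linear}

Fix $y,q\in\R^d$ and $\mu\ge\lams$. The linearization of the residual at $q$ is the affine map
\begin{equation}\label{eq:psi}
\Psi(v):=v-y+\frac1\mu\Par{\nabla F(q)+\nabla^2F(q)(v-q)}.
\end{equation}
Algorithm~\ref{alg:solve} finds an approximate zero of $\Psi$ from one batch of queries. We bound its error in Section~\ref{ssec:sgd} and its cost in Section~\ref{ssec:prefix}.

\begin{algorithm}[ht]
\caption{$\Solve(y,q,\mu)$}\label{alg:solve}
\DontPrintSemicolon
Draw independent $\xi_0,\dots,\xi_{n-1}$ and query all $g_t\gets g(q+\rho\xi_t)$ in parallel\;
$v_0\gets q$, \ $\theta\gets1/(2\beta^2)$\;
\For{$t=0,\dots,n-1$}{
$v_{t+1}\gets v_t-\theta\Par{v_t-y+\frac1\mu\Par{1+\frac1\rho\ip{\xi_t}{v_t-q}}g_t}$\;
}
\Return $\bar v:=\frac1n\sum_{t=0}^{n-1}v_t$\;
\end{algorithm}

\subsection{Averaged stochastic gradient descent}\label{ssec:sgd}

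\begin{lemma}\label{lem:sgd}
The output of Algorithm~\ref{alg:solve} satisfies $\E\norm{\Psi(\bar v)}^2\le\frac{8\beta^2}n\Par{\rho^2+\norm{\Psi(q)}^2}$.
\end{lemma}
\begin{proof}
Let $S:=\rho^2+\norm{\Psi(q)}^2$ and $D_t:=\rho^2+\E\norm{v_t-q}^2$. The pair $(\xi_t,g_t)$ is independent of $v_0,\dots,v_t$. So by Fact~\ref{fact:conv} the update has the form
\begin{equation}\label{eq:update}
v_{t+1}=v_t-\theta\Par{\Psi(v_t)+\zeta_t},
\end{equation}
where the $\zeta_t$ are martingale differences. Bounding variance by second moment,
\[
\E\norm{\zeta_t}^2\le\frac1{\mu^2}\E\Par{1+\frac{\ip{\xi_t}{v_t-q}}\rho}^2=\frac{D_t}{\mu^2\rho^2}\le\beta^2D_t.
\]
The linear part $\mM:=\id+\nabla^2F(q)/\mu$ of $\Psi$ is symmetric, with spectrum in $[1,1+\beta]\subseteq[1,1/\theta]$. Hence
\[
\norm{v_t-q-\theta\Psi(v_t)}=\norm{(\id-\theta\mM)(v_t-q)-\theta\Psi(q)}\le(1-\theta)\norm{v_t-q}+\theta\norm{\Psi(q)}.
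\]
Square this, use convexity of the square, and add the variance of $\theta\zeta_t$. The result is
\[
D_{t+1}\le(1-\theta)D_t+\theta S+\theta^2\beta^2D_t=\Par{1-\frac\theta2}D_t+\theta S.
\]
As $D_0=\rho^2$, induction gives $D_t\le2S$ for all $t$. Since $\Psi$ is affine, summing \eqref{eq:update} yields
\[
\Psi(\bar v)=\frac{q-v_n}{\theta n}-\frac1n\sum_{t=0}^{n-1}\zeta_t,
\qquad\text{so}\qquad
\rms{\Psi(\bar v)}\le\sqrt{2S}\Par{\frac{2\beta^2}n+\frac\beta{\sqrt n}}\le2\beta\sqrt{\frac{2S}n},
\]
where we used orthogonality of the $\zeta_t$ and $n\ge4\beta^2$.
\end{proof}

\subsection{Parallel evaluation of the iterates}\label{ssec:prefix}

The iterates are obtained by a parallel prefix computation \cite{LF80}, with products kept in low-rank form as in \cite[Section 3.2]{JST24}.

\begin{lemma}\label{lem:prefix}
Apart from its one batch of $n$ queries, Algorithm~\ref{alg:solve} can be run in depth $O(\log n\log 2d)$ and work $O(dn^{\omega-1}+dn\log n)$.
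\end{lemma}
\begin{proof}
Once the queries are answered, step $t$ is a known affine map with linear part $(1-\theta)\id-\frac\theta{\mu\rho}g_t\xi_t^\top$. Place these maps in order at the leaves of a complete binary tree. Working upward, store at each node with $m$ leaves the composition of their maps, in the form $v\mapsto(c\id+\mU\mW^\top)v+b$ with $\mU,\mW\in\R^{d\times k}$ and $k=\min(m,d)$. To merge two siblings, apply the later map to the offset of the earlier one, and use
\[
(c'\id+\mU'\mW'^\top)(c\id+\mU\mW^\top)
=c'c\,\id+\begin{pmatrix}c'\mU+\mU'(\mW'^\top\mU)&c\mU'\end{pmatrix}\begin{pmatrix}\mW&\mW'\end{pmatrix}^\top.
\]
If the two new factors have more than $d$ columns, replace them by their $d\times d$ product and $\id$. A merge takes $O(d/k)$ products of $k\times k$ blocks, so it has work $O(dm^{\omega-1})$ and depth $O(\log2d)$. The total work over $m=1,2,4,\dots,n$ is $O(\sum_mdn\,m^{\omega-2})=O(dn^{\omega-1}+dn\log n)$.

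Now give $v_0$ to the root and work downward. A node that receives $v$ passes $v$ to its left child, and passes the image of $v$ under the left child's map to its right child. Then leaf $t$ receives $v_t$. Each level costs $O(dn)$ work and $O(\log2d)$ depth. The final average costs $O(dn)$ work and $O(\log n)$ depth.
\end{proof}

\section{Parallel stochastic convex optimization}\label{sec:sco}

We build a step oracle in Section~\ref{ssec:newton}, accelerate it in Section~\ref{ssec:accel}, and add up the costs in Section~\ref{ssec:final}.

\subsection{Step oracles via Newton's method}\label{ssec:newton}

\begin{algorithm}[ht]
\caption{$\Step(y,\lam)$}\label{alg:step}
\DontPrintSemicolon
$p_0\gets y$, \ $J\gets0$, \ $\mu_j\gets2^{\ell-j}\lam$ for $0\le j\le\ell$\;
\For{$j=1,\dots,\ell$}{
$p_j\gets\Solve(y,p_{j-1},\mu_j)$\;
\leIf{$\norm{p_j-y}\le r$}{$J\gets j$}{\textbf{break}}
}
$\hg\gets$ the average of $n$ fresh independent samples of $g(p_J+\rho\xi)$\;
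\Return $(p_J,\mu_J,\hg)$\;
\end{algorithm}

\begin{proposition}\label{prop:oracle}
Algorithm~\ref{alg:step} is a step oracle.
\end{proposition}
\begin{proof}
Only \eqref{eq:oracle} needs proof. Translate so that $y=0$. Let $e_j:=p_j+\nabla F(p_j)/\mu_j$ be the $j$th residual, and let $\Psi_j$ be the map \eqref{eq:psi} in the $j$th call to $\Solve$. Because $\mu_{j-1}=2\mu_j$,
\begin{equation}\label{eq:start}
\Psi_j(p_{j-1})=2e_{j-1}-p_{j-1}.
\end{equation}
We first bound the two random variables
\[
X:=\max_{0\le j\le J}\norm{e_j},\qquad Y:=\max_{j:\text{ call $j$ is made}}\norm{\Psi_j(p_j)}.
\]

\emph{Linearization error.} Let $1\le j\le J$. Then $\norm{p_j-p_{j-1}}\le2r=\rho/(100\sqrt\ell)$, and
\[
\frac1{\mu_j}\norm{\nabla F(p_j)-\nabla F(p_{j-1})}=\norm{(e_j-p_j)-2(e_{j-1}-p_{j-1})}\le3(X+r).
\]
The vector $\mu_j(e_j-\Psi_j(p_j))$ is the one bounded by Lemma~\ref{lem:linear} with $x=p_{j-1}$ and $h=p_j-p_{j-1}$. Taking $s=\sqrt\ell$ and using \eqref{eq:small} gives $\norm{e_j-\Psi_j(p_j)}\le\frac{3(X+r)}{100}+\frac r{100}$. Also $\norm{e_0}\le2^{-\ell}/\lams\le\frac r{100}$. So in every outcome,
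\begin{equation}\label{eq:X}
X\le Y+\frac{3X+4r}{100}.
\end{equation}

\emph{Sampling error.} Whether call $j$ is made is decided before its samples are drawn. If it is made, then $j-1\le J$, so \eqref{eq:start} has norm at most $2X+r$. Bound the maximum in $Y^2$ by a sum, and apply Lemma~\ref{lem:sgd} conditionally to each of the at most $\ell$ calls. By \eqref{eq:small} and $2r\le\rho$,
\begin{equation}\label{eq:Y}
\E Y^2\le\Par{\frac r{100\rho}}^2\E\Brack{\rho^2+(2X+r)^2},
\qquad\text{so}\qquad
\rms Y\le\frac{2r+\rms X}{100}.
\end{equation}
Together, \eqref{eq:X} and \eqref{eq:Y} give $\rms X\le(4\rms X+6r)/100$. Since $X\le r+1/\lam$ is bounded, we conclude that $\rms X\le r/16$, and then that $\rms Y\le r/16$.

\emph{Early exit.} Suppose $\mu_J>\lam$, so that call $J+1$ was made and $\norm{p_{J+1}}>r$. The linear part of $\Psi_{J+1}$ is $\succeq\id$, so \eqref{eq:start} gives
\[
\norm{p_{J+1}-p_J}\le\norm{\Psi_{J+1}(p_{J+1})-\Psi_{J+1}(p_J)}\le Y+2X+\norm{p_J}.
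\]
Thus $r<2\norm{p_J}+2X+Y$. By Cauchy--Schwarz, in every outcome,
\[
\frac{r^2}9\ind_{\mu_J>\lam}\le\norm{p_J}^2+X^2+Y^2.
\]

Finally, given the history of the loop, $p_J+\hg/\mu_J$ has mean $e_J$ and variance at most $1/(n\lams^2)\le(r/100)^2$. Therefore
\[
\E\Brack{\norm{p_J+\frac\hg{\mu_J}}^2-\norm{p_J}^2}
\le2\E X^2+\E Y^2+\Par{\frac r{100}}^2-\frac{r^2}9\Pr[\mu_J>\lam]
\le\frac{r^2}{18}\Par{1-2\Pr[\mu_J>\lam]},
\]
which is \eqref{eq:oracle}.
\end{proof}

\subsection{Acceleration with a step oracle}\label{ssec:accel}

Let $\alpha:=K^2r^2/36$. Since $\rho^2=K^{-3}$, we have $\alpha=1/(1200^2K\ell)$.

\begin{algorithm}[ht]
\caption{$\Accel$}\label{alg:accel}
\DontPrintSemicolon
$x\gets0$, \ $z\gets0$, \ $A\gets1$, \ $T\gets\lceil8/\alpha\rceil$\;
\For{$t=1,\dots,T$}{
$y\gets x+(z-x)/K$, \ $\lam\gets K^2/A$\;
$(p,\mu,\hg)\gets\Step(y,\lam)$, \ $a\gets K/\mu$\;
$(x,z,A)\gets\Par{x+\frac{Ka}{A+a}(p-x),\ z-a\hg,\ A+a}$\;
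\lIf{$A\ge1/\delta$}{\Return $x$}
}
\Return ``timeout''\;
\end{algorithm}

\begin{proposition}\label{prop:accel}
Algorithm~\ref{alg:accel} returns a point with probability at least $\frac12$. Conditioned on this event, the point satisfies $\E f(x)-f(\xs)\le8\delta$.
\end{proposition}
\begin{proof}
Each iteration starts with $A<1/\delta$, so $\lam\ge\lams$ and the oracle call is valid. Also $a\le K/\lam=A/K$, with equality when $\mu=\lam$. Call such an iteration \emph{full}. We track the potential
\[
\Phi:=A\Par{F(x)-F(\xs)}+\frac12\norm{z-\xs}^2,
\]
which starts at most $\frac32$. It is integrable, since $\norm{p-y}\le r$ and \eqref{eq:oracle} gives $\rms{\hg/\mu}=O(r)$.

Consider one iteration. The new $x$ is a convex combination of $x$ and $p$, because $Ka\le A$. By convexity of $F$, the first term of $\Phi$ grows by at most
\begin{align*}
a\Par{KF(p)-(K-1)F(x)-F(\xs)}&\le a\ip{\nabla F(p)}{Kp-(K-1)x-\xs}\\
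&=a\ip{\nabla F(p)}{K(p-y)+z-\xs}.
\end{align*}
The second term grows by $-a\ip\hg{z-\xs}+\frac{a^2}2\norm\hg^2$. Take expectations given the earlier iterations. As $a$ is a function of $\mu$, we may replace $\nabla F(p)$ by $\hg$, and the terms in $z-\xs$ cancel. The expected growth of $\Phi$ is therefore at most
\[
\E\Brack{Ka\ip\hg{p-y}+\frac{a^2}2\norm\hg^2}
=\frac{K^2}2\E\Brack{\norm{p-y+\frac\hg\mu}^2-\norm{p-y}^2}
\le\alpha\Par{2\Pr[\text{full}]-1}.
\]

Let $\tau\le T$ be the number of iterations performed, and $N$ the number of full ones. Each full iteration multiplies $A$ by $1+1/K\ge2^{1/K}$, so $N\le1+K\log_2(1/\delta)\le K\ell$. Whether an iteration takes place depends only on the earlier ones. We may thus sum the last display to get, at termination,
\[
\E\Phi\le\frac32+2\alpha K\ell-\alpha\E\tau\le2-\alpha\E\tau.
\]
On the other hand, $A\le2/\delta$ and $f\le F\le f+\delta$, so $\Phi\ge A(f(x)-f(\xs))-2$. Hence
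\[
\E\Brack{A\Par{f(x)-f(\xs)}}+\alpha\E\tau\le4.
\]
Both integrands are nonnegative, as $\xs$ is a global minimizer. A timeout forces $\tau=T\ge8/\alpha$, so it has probability at most $\frac12$. Otherwise $A\ge1/\delta$, so $\E[(f(x)-f(\xs))\ind_{\text{no timeout}}]\le4\delta$. Dividing by the probability of no timeout completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:final}

\begin{proof}
By Observation~\ref{obs:normal}, we need expected error $9\delta$ on the normalized instance. Note that $K=\Theta(d^{1/3}\kappa^{2/3})$, $\ell=\Theta(\log(d\kappa))$, and $K\beta^2=\delta^{-2}=\Theta(\kappa^2)$.

Suppose first that $\beta<1$, that is, $\delta^{-2}<K$. Run $m=\lceil\delta^{-2}\rceil$ steps of SGD from the origin with step size $\delta$. The standard bound \cite{NY83} on the expected error of the average iterate is $\frac1{2\delta m}+\frac\delta2\le\delta$. This takes $O(\kappa^2)$ queries in $O(K)$ rounds, with computational depth $O(K\ell)$ and work $O(dK)$. These are within the stated bounds.

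Now let $\beta\ge1$. Run $\lceil\log_2(1/\delta)\rceil$ independent copies of Algorithm~\ref{alg:accel} in parallel. Output the point from the lowest-numbered copy that does not time out, or the origin if they all do. In the first case the output has the law of one run conditioned on no timeout. The second case has probability at most $\delta$, and $f(0)-f(\xs)\le1$. By Proposition~\ref{prop:accel}, the expected error is at most $9\delta$.

Each copy makes $O(K\ell)$ calls to $\Step$. Each of these makes at most $\ell$ calls to $\Solve$ and takes one more batch of $n$ queries. So there are $O(K\ell^2)$ batches in sequence and $O(K\ell^3)$ batches in all. By Lemma~\ref{lem:prefix} and $\log n=O(\ell)$, the computation accompanying a batch has depth $O(\ell^2)$ and work
\[
O\Par{dn^{\omega-1}+dn\ell}=O\Par{d\beta^{2\omega-2}\ell^3},
\]
where we used $n=\Theta(\beta^2\ell^2)$, $\beta\ge1$ and $2\le\omega\le\frac52$. This also covers the vector updates and the overhead in Observation~\ref{obs:normal}.

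The query depth is therefore $O(K\ell^2)$, and the computational depth is $O(K\ell^4)$. The query complexity is $O(K\ell^3n)=O(\kappa^2\ell^5)$. The computational complexity is
\[
O\Par{dK\beta^{2\omega-2}\ell^6}=O\Par{dK^{2-\omega}\kappa^{2\omega-2}\ell^6}=O\Par{d^{\frac{5-\omega}3}\kappa^{\frac{4\omega-2}3}\ell^6}.\qedhere
\]
\end{proof}

\end{document}
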